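# The Minimax Regret of the Grouped Linear Bandit under Every Gap Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of a bandit experiment depends on how often its best two actions are nearly tied. Hamidi and Bayati describe this by a probabilistic gap: in each round, the gap is at most $\delta$ with probability at most $q_\delta$. For linear bandits with $k$ groups of dimension $d$ and adaptively chosen action sets, they bound the regret of optimistic policies by $\widetilde O(kd^2/\delta)+T\delta q_\delta$. We determine the minimax regret of this problem for every gap profile $q$. With at most $n$ actions per round it equals, up to logarithmic factors,
$$\sup_\delta\ \min\Big\{T\delta q_\delta,\ \Big(\frac{\min\{n,kd\}\,k^2d^2\,Tq_\delta}{\delta}\Big)^{1/3},\ \frac{kd^2}{\delta}\Big\}.$$
One policy, the *audited sieve*, attains this rate for all profiles without knowing $q$. The formula has three consequences. First, the $k$-armed contextual bandit with adaptive contexts has minimax regret $\min\{T,k^{3/4}\sqrt{dT},d\sqrt{kT}\}$. Second, under a fixed gap the optimal regret passes through a $T^{1/3}$ phase before it levels off at $kd^2/\delta$, a level that is unavoidable even with two actions. Third, under a margin condition the dependence on dimension changes form exactly at the exponent studied by Goldenshluger and Zeevi.

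**Key words:** Stochastic Linear Bandit, Contextual Bandit, Probabilistic Gap, Margin Condition, Minimax Regret

## 1. Introduction

A bandit experiment saves money by withdrawing inferior actions while it is still running. How much it can save depends on how well the actions are separated. In contextual problems the separation varies from one customer or patient to the next, and the cases that arrive later may depend on the outcomes of earlier ones. The stochastic linear bandit with adaptive action sets is the standard model of this situation. Its regret has been studied under three kinds of assumptions.

The first kind assumes no separation. In dimension $d$, the OFUL algorithm of Abbasi-Yadkori et al. (2011) has regret $\widetilde O(d\sqrt T)$. When the action sets have $n$ elements and are fixed in advance, $\widetilde O(\sqrt{dT})$ is attainable (Auer 2002, Chu et al. 2011). For adaptive action sets, Foster and Rakhlin (2020) obtained $\widetilde O(\sqrt{ndT})$. Jin (2026) recently showed that the optimal rate for $n\le d$ is $n^{1/4}\sqrt{dT}$, up to logarithmic factors.

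The second kind assumes a deterministic gap $\delta$. Optimism then gives regret $\widetilde O(d^2/\delta)$ (Dani et al. 2008, Abbasi-Yadkori et al. 2011). Oh and Lee (2026) proved a matching lower bound that allows exponentially many actions.

The third kind is the margin condition of Goldenshluger and Zeevi (2013), which permits small gaps but makes them rare. Together with independent and diverse contexts, it yields polylogarithmic regret (see also Bastani and Bayati 2020, Song and Zhou 2022).

Hamidi and Bayati (2020) placed all three under one definition, the probabilistic gap $\mathbb P(\Delta_t\le\delta)\le q_\delta$. They also introduced the grouped linear bandit (GLB), which contains both the ordinary linear bandit and the $k$-armed contextual bandit. Their analysis of OFUL, which extends to their sieved greedy policy, gives
$$\operatorname{Regret}(T)\le\widetilde O(kd^2/\delta)+T\delta q_\delta\qquad\text{for every }\delta>0.\tag{1.1}$$
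They observe that optimism explores too much. They also leave open how best to choose the uncertainty structure from which (1.1) is derived. Both points lead to one question: *for a given probabilistic gap, how much exploration is necessary, and what is the smallest regret that any policy can guarantee?*

**Contributions.** We answer this question up to logarithmic factors, jointly in $k$, $d$, $n$, $T$ and the whole function $q$.

1. We give a formula for the minimax regret (Theorem 3.1). It has a cube-root term that is absent from (1.1). For the $k$-armed contextual bandit with $2\le k\le d^2$ it gives the following rates, omitting logarithms and the trivial cap $T$.

   | Assumption | Bound from (1.1) | Minimax regret |
   |---|---|---|
   | None | $d\sqrt{kT}$ | $k^{3/4}\sqrt{dT}$ |
   | Gap $\delta$ | $\min\{d\sqrt{kT},\,kd^2/\delta\}$ | $\min\{k^{3/4}\sqrt{dT},\,k(d^2T/\delta)^{1/3},\,kd^2/\delta\}$ |
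   | Margin $q_\delta=\delta$, large $T$ | $(k^2d^4T)^{1/3}$ | $k(d^2T)^{1/3}$ |

2. We introduce the audited sieve, which attains the formula without any gap parameter as input. It discards actions using intervals that are too narrow to be valid confidence bounds. Occasional random audits limit how often this goes wrong.

3. We prove the matching lower bound. It holds even in the classical model where all $k$ arms share one context vector.

4. We show that, for long horizons, the uncertainty structure behind (1.1) is the best possible up to logarithmic factors. No other choice can improve that bound, although better policies exist.

Two qualifications apply. Our policy is not computationally efficient. Also, the lower bound uses action sets that react to past rewards through a rule that may be tailored to the true parameter. The bound (1.1) holds in this model, but our lower bound says nothing about independent contexts.

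### 1.1. Other literature

The closest work is Jin (2026). The ungrouped, gap-free case of our theorem recovers that paper's rate, and we claim no novelty for this case. Foster et al. (2021) study gap-dependent regret for general function classes. They combine elimination with randomization, and their lower bounds use rarely optimal actions, as ours does. That adaptive designs can inflate the estimation error in a single direction by $\sqrt d$ is known from Khamaru et al. (2025) and Lattimore (2023).

Our policy borrows several devices. The layers come from Auer (2002), and the sieve followed by a greedy choice is in the spirit of Hamidi and Bayati (2020). Enumerating the possible corrections of a mistake-bounded learner is due to Ben-David et al. (2009). Choosing a forecast against which a family of bettors cannot profit is the defensive forecasting of Vovk et al. (2005).

### 1.2. Organization

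Section 2 defines the model and Section 3 states the main theorem. Sections 4 and 5 prove its upper and lower halves. Section 6 works out special cases. Three supporting arguments appear in Appendix A.

## 2. Problem Formulation and Notation

Write $[k]=\{1,\dots,k\}$ and $\|x\|_V^2=x^\top Vx$. The letters $c$ and $C$ denote positive absolute constants whose values may change between lines. Fix integers $k,T\ge1$ and $d,n\ge2$, and set
$$D=kd,\qquad r=\min\{n,D\},\qquad\Lambda=\log(4kdnT).$$

Split $\mathbb R^D$ into $k$ coordinate blocks of dimension $d$, called *groups*. The unknown parameter $\theta=(\theta_1,\dots,\theta_k)$ satisfies $\|\theta_j\|_2^2\le d$ for each $j$. The mean reward of an action $a$ is $\mu(a)=\langle\theta,a\rangle$.

In round $t$, the policy is shown a nonempty set $\mathcal A_t$ of at most $n$ actions. Each action is supported on one group and satisfies $\|a\|_2\le1$ and $|\mu(a)|\le1$. The policy selects $A_t\in\mathcal A_t$, possibly at random, and observes $Y_t=\mu(A_t)+\zeta_t$. Given everything that precedes it, $\zeta_t$ is centered and $1$-sub-Gaussian.

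An *instance* consists of $\theta$, the noise law, and a possibly randomized rule that generates $\mathcal A_t$ from the past. None of these is known to the policy. The regret of a policy $\pi$ is
$$\operatorname{Regret}(T,\pi)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}\mu(a)-\mu(A_t)\Big).$$

The case $k=1$ is the ordinary linear bandit. The *$k$-armed contextual bandit* is the subclass with $n=k$ in which $\mathcal A_t$ consists of one context $X_t\in\mathbb R^d$ copied into each group.

Let $\Delta_t$ be the difference between the mean rewards of the best and second-best actions in $\mathcal A_t$. We set $\Delta_t=\infty$ if there is only one action.

**Definition 2.1 (Gap profile).** A gap profile is a nondecreasing function $q:(0,\infty)\to[0,1]$ with $q_\delta=1$ for $\delta\ge1/8$. The class $\mathcal I(q)$ consists of the instances with $\mathbb P(\Delta_t\le\delta)\le q_\delta$ for all $t\in[T]$ and $\delta>0$, under every policy.

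**Remark 2.1.** The cutoff $1/8$ means that only small gaps are constrained. We count a tie as a zero gap, whereas Hamidi and Bayati (2020) disregard ties and non-extremal actions. Our hard instances satisfy the constraint under either convention.

**Least squares.** Define
$$V_t=I+\sum_{i\le t}A_iA_i^\top,\qquad\widehat\theta_t=V_t^{-1}\sum_{i\le t}A_iY_i,\qquad w_t(a)=\|a\|_{V_{t-1}^{-1}}.$$
We use two results of Abbasi-Yadkori et al. (2011). Their Lemma 11 gives
$$\sum_{t\le T}w_t(A_t)^2\le2D\log(1+T)\le2D\Lambda.\tag{2.1}$$
Next, let $\beta=\sqrt d+\sqrt{d\log(1+T)+2\log(kT^2)}$, so that $\beta^2\le Cd\Lambda$. Since $V_t$ is block diagonal, their Theorem 2 applies to each group separately, as in Hamidi and Bayati (2020). It gives an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for all $t$ and all $a\in\mathcal A_t$,
$$|\langle\widehat\theta_{t-1}-\theta,a\rangle|\le\beta w_t(a)\qquad\text{and}\qquad\|\widehat\theta_{t-1}-\theta\|_{V_{t-1}}^2\le k\beta^2.\tag{2.2}$$

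**Optimal designs.** Let $S\subseteq\mathcal A_t$ have at least two elements. By Kiefer and Wolfowitz (1960), there is a distribution $\pi_S$ on $S$ such that $Q_S=\sum_a\pi_S(a)aa^\top$ has range $\operatorname{span}(S)$ and
$$a^\top Q_S^+a\le\dim\operatorname{span}(S)\le r\qquad\text{for all }a\in S.\tag{2.3}$$
Here $Q_S^+$ is the pseudoinverse.

## 3. Gap Complexity and Minimax Regret

The quantity $\Psi(\delta,\tau)$ below is the number of mistakes that an optimal policy must make in $\tau$ rounds whose gaps are of order $\delta$.

**Definition 3.1 (Gap complexity).** For $\delta>0$ and $\tau\ge0$, let
$$\Phi(\delta,\tau)=\Big(\frac{rD^2\tau}{\delta^4}\Big)^{1/3},\qquad\Psi(\delta,\tau)=\min\Big\{\tau,\ \Phi(\delta,\tau),\ \frac{Dd}{\delta^2}\Big\}.$$
The gap complexity of a profile $q$ is
$$\mathsf R(q)=\sup_{0<\delta\le1/8}\delta\,\Psi(\delta,Tq_\delta).$$

The function $\Psi(\delta,\cdot)$ is concave, nondecreasing, and zero at zero. Taking $\delta=1/8$ shows that $\mathsf R(q)\ge1/8$.

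**Theorem 3.1 (Minimax regret).**

*(a) There is a policy $\pi^{\mathrm{AS}}$, depending only on $k,d,n,T$, such that for every gap profile $q$ and every instance in $\mathcal I(q)$,*
$$\operatorname{Regret}(T,\pi^{\mathrm{AS}})\le C\Lambda^4\,\mathsf R(q).$$

*(b) For every gap profile $q$ and every policy $\pi$, some instance in $\mathcal I(q)$ with standard normal noise has*
$$\operatorname{Regret}(T,\pi)\ge\frac{c\,\mathsf R(q)}{\log^2(2kd)}.$$
*If $n=k$, this instance can be taken to be a $k$-armed contextual bandit.*

**Remark 3.1 (Origin of the cube root).** Suppose a policy explores until $s\,w_t(a)\le\delta$, for some radius $s$. By (2.1), this takes about $Ds^2/\delta^2$ rounds. If $s$ is smaller than $\sqrt d$, the environment can still produce about $D/s^2$ surprises, in which an action is much better than it appears. Guarding against them for $\tau$ rounds costs about $\sqrt{rD\tau}/(\delta s)$ mistakes. The two costs are equal when
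$$s^2=\frac{\delta^2\Phi(\delta,\tau)}D,\qquad\text{and then}\qquad\frac{Ds^2}{\delta^2}=\frac{\sqrt{rD\tau}}{\delta s}=\Phi(\delta,\tau).\tag{3.1}$$
Thus the right radius grows like $\tau^{1/6}$ until it reaches the value $\sqrt d$ that OFUL uses from the start. Both halves of the proof follow this calculation.

## 4. Audited Sieve Algorithm

A *forecast* on a set $S$ is a vector $f\in\mathbb R^S$. It is *$\varepsilon$-accurate* if $|f_a-\mu(a)|\le4\varepsilon$ for all $a\in S$. An *audit* of $S$ means playing an action drawn from $\pi_S$.

The next lemma takes the place of confidence bounds. Its key feature is that the number of errors depends only logarithmically on the horizon, although the radius $s$ may be far below $\beta$.

**Lemma 4.1 (Forecasting with a small radius).** *Let $\varepsilon,p\in(0,1]$ and $s>0$. Consider the following protocol.*

- *A forecaster is started at a stopping time in some round $t_0$, before $A_{t_0}$ is chosen. It observes all actions and rewards.*
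- *It is called at most once per round, before the action is chosen, on a set $S\subseteq\mathcal A_t$ with $|S|\ge2$ and $\max_{a\in S}w_t(a)\le\varepsilon/s$.*
- *After each forecast, an independent coin triggers an audit of $S$ with probability $p$.*

*There is a forecaster for which, conditionally on the information at its start, the expected number of forecasts that are not $\varepsilon$-accurate is at most*
$$\frac{2400\,r}{p\varepsilon^2}\Big(1+\frac{\Lambda(Z+2D\Lambda)}{s^2}\Big),\qquad\text{where }Z=\|\widehat\theta_{t_0-1}-\theta\|_{V_{t_0-1}}^2.$$

Appendix A.1 constructs the forecaster and proves the lemma.

**The algorithm.** The policy has levels $\ell=0,\dots,\ell_{\max}=\lceil\log_2T\rceil$, with tolerances $\varepsilon_\ell=2^{-\ell}$. Each level counts its own visits. The visits numbered $2^j,\dots,2^{j+1}-1$ form *epoch* $j$ of that level. With $\Phi=\Phi(\varepsilon_\ell,2^j)$, an epoch is of one of two types.

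- It is *narrow* if $\Phi<Dd/\varepsilon_\ell^2$. It then uses $s^2=\varepsilon_\ell^2\Phi/D$ and $p=\min\{1,\Phi/2^j\}$. A new copy of the forecaster in Lemma 4.1, with $\varepsilon=\varepsilon_\ell$, is started at its first visit.
- Otherwise it is *wide*. It then uses $s=\beta$, $p=0$, and the forecast $f_a=\langle\widehat\theta_{t-1},a\rangle$.

> **Algorithm 1: Audited Sieve (AS), round $t$**
>
> Set $S\leftarrow\mathcal A_t$. For $\ell=0,\dots,\ell_{\max}$:
>
> 1. If $|S|=1$, play its element and end the round.
> 2. Record a visit to level $\ell$. Take $s$, $p$ and the forecaster from the current epoch of this level.
> 3. *Explore.* If some $a\in S$ has $s\,w_t(a)>\varepsilon_\ell$, play it and end the round.
> 4. *Audit.* Obtain a forecast $f$ on $S$. With probability $p$, play $A_t\sim\pi_S$ and end the round.
> 5. *Sieve.* Set $S\leftarrow\{a\in S:f_a\ge\max_{a'\in S}f_{a'}-8\varepsilon_\ell\}$.
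>
> If the loop finishes, play the action in $S$ with the largest forecast.

**Regret of AS.** Call a visit to level $\ell$ *charged* if it ends in exploration, ends in an audit, or produces a forecast that is not $\varepsilon_\ell$-accurate. Let $N_\ell$ be the number of visits to level $\ell$, and let $K_\ell$ be the number that are charged.

**Lemma 4.2.** *For every level, $\mathbb EK_\ell\le C\Lambda^3\,\Psi(\varepsilon_\ell,\mathbb EN_\ell)+1$.*

*Proof.* Write $\varepsilon=\varepsilon_\ell$. Fix an epoch $j$, put $\tau=2^j$, and let $K_{\ell j}\le\tau$ be its number of charged visits. We claim that
$$\mathbb E[K_{\ell j}\mathbb I_{\mathcal E}]\le C\Lambda^2\,\Psi(\varepsilon,\tau)\,\mathbb P(N_\ell\ge\tau).\tag{4.1}$$
This is immediate if $\Psi(\varepsilon,\tau)=\tau$, so assume $\Psi(\varepsilon,\tau)<\tau$.

In a wide epoch, $\Psi(\varepsilon,\tau)=Dd/\varepsilon^2$. On $\mathcal E$, every forecast is accurate by (2.2). There are no audits, and (2.1) allows at most $2D\Lambda\beta^2/\varepsilon^2$ explorations. This proves (4.1).

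In a narrow epoch, $\Psi(\varepsilon,\tau)=\Phi$, $p=\Phi/\tau$ and $s^2<d$. Condition on the information at the start of the epoch. By (2.1), there are at most $2D\Lambda s^2/\varepsilon^2=2\Lambda\Phi$ explorations. The expected number of audits is at most $p\tau=\Phi$. The event $\{Z\le k\beta^2\}$ is determined at the start of the epoch and holds on $\mathcal E$. On this event, Lemma 4.1 and (3.1) bound the expected number of inaccurate forecasts by
$$C\Lambda^2\frac{rD}{p\varepsilon^2s^2}=C\Lambda^2\frac{\Phi^2}{p\tau}=C\Lambda^2\Phi.$$
This again proves (4.1).

There are at most $C\Lambda$ epochs, and $\Psi(\varepsilon,\tau)\mathbb P(N_\ell\ge\tau)\le\mathbb E\Psi(\varepsilon,N_\ell)$ for each of them. Sum (4.1) over epochs, apply Jensen's inequality, and add $T\,\mathbb P(\mathcal E^c)\le1$. ∎

One difficulty remains. An error at a coarse level can send an easy round to finer levels and inflate their visit counts. The next proof avoids a recursion over levels by examining only the most expensive one.

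*Proof of Theorem 3.1(a).* Suppose a round arrives at level $\ell$ with no earlier charged visit. We claim that $S$ contains an optimal action and that every action in $S$ has regret at most $32\varepsilon_\ell$. This holds at $\ell=0$ because means lie in $[-1,1]$. If it holds at level $\ell$ and the forecast is accurate, the sieve keeps the optimal action. Every survivor then has regret at most $16\varepsilon_\ell=32\varepsilon_{\ell+1}$, which proves the claim.

A round with no charged visit therefore has regret at most $16/T$. Let $F_\ell\le K_\ell$ count the rounds whose first charged visit is at level $\ell$. Then
$$\operatorname{Regret}(T,\pi^{\mathrm{AS}})\le16+32\sum_\ell\varepsilon_\ell\,\mathbb EF_\ell.\tag{4.2}$$

A visit requires $|S|\ge2$. By the claim, a visit to level $\ell$ with no earlier charge implies $\Delta_t\le32\varepsilon_\ell$. With $\tau_\ell=Tq_{32\varepsilon_\ell}$, it follows that
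$$\mathbb EF_\ell\le\tau_\ell\qquad\text{and}\qquad\mathbb EN_\ell\le\tau_\ell+\sum_{i<\ell}\mathbb EF_i.$$

Now let $\ell$ maximize $\varepsilon_\ell\mathbb EF_\ell$. For this level,
$$\sum_{i<\ell}\mathbb EF_i\le\mathbb EF_\ell\sum_{i<\ell}2^{i-\ell}\le\tau_\ell,$$
so $\mathbb EN_\ell\le2\tau_\ell$. Lemma 4.2 and (4.2) give
$$\operatorname{Regret}(T,\pi^{\mathrm{AS}})\le C\Lambda+C\Lambda^4\,\varepsilon_\ell\,\Psi(\varepsilon_\ell,\tau_\ell).$$
Put $\delta=\min\{32\varepsilon_\ell,1/8\}$. Then $Tq_\delta=\tau_\ell$ and $1/8\le\delta/\varepsilon_\ell\le32$. Hence $\varepsilon_\ell\Psi(\varepsilon_\ell,\tau_\ell)\le C\mathsf R(q)$. The term $C\Lambda$ is absorbed because $\mathsf R(q)\ge1/8$. ∎

## 5. Lower Bound

A *mistake* is a round in which the chosen action is not optimal.

**Proposition 5.1.** *Let $0<\delta\le1/8$ and $\tau\in[T]$. For every policy there is an instance with standard normal noise that has the following properties.*

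*(i) Under any policy, $\Delta_t\ge\delta$ always, and $\mathbb P(\Delta_t<1)\le\tau/T$ for every $t$.*

*(ii) The given policy makes at least $c\,\Psi(\delta,\tau)/\log^2(2kd)$ mistakes in expectation.*

*(iii) If $n=k$, the instance is a $k$-armed contextual bandit.*

*Moreover, there is an absolute constant $C_0$ such that, when $d\ge C_0\log(2k)$ and $\tau\ge kd^4/\delta^2$, the bound in (ii) improves to $c\,kd^2/\delta^2$.*

We first deduce the second half of the main theorem.

*Proof of Theorem 3.1(b).* Values of $\delta$ with $Tq_\delta<1$ contribute less than $1/8$ to the supremum defining $\mathsf R(q)$, so they can be ignored. For any other $\delta$, apply Proposition 5.1 with $\tau=\lfloor Tq_\delta\rfloor\ge Tq_\delta/2$. By (i) and the monotonicity of $q$, the instance lies in $\mathcal I(q)$. Each mistake costs at least $\delta$, and $\Psi(\delta,\tau)\ge\Psi(\delta,Tq_\delta)/2$. Choose $\delta$ to attain at least half of the supremum. ∎

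The construction runs in stages. Each stage offers a safe action and several new random actions, which are usually all inferior. Occasionally one of them is *planted*: it is tilted toward the current posterior error of one group, which makes it optimal. The tilt is applied in whitened coordinates, so the action set has the same law whether or not there is a plant, and whichever group receives it. This is why a single shared context can be a candidate for all arms at once.

*Proof of Proposition 5.1.* We assume $d\ge C_0\log(2k)$ for a large $C_0$. The remaining case is simpler and is treated in Appendix A.3. Since $\Psi(\delta,\tau)=kd^2/\delta^2$ for all $\tau\ge kd^4/\delta^2$, we may reduce $\tau$ and assume
$$\tau\le\lceil kd^4/\delta^2\rceil\le2kd^4/\delta^2.\tag{5.1}$$

**Step 1: parameters.** Let $b=d-1$ and $\lambda=C_1\log(2kd)\ge1$, where $C_1$ is an absolute constant fixed in Step 5. We take $C_0$ large enough that $b\ge512\lambda$. Set
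$$k_0=\max\{1,k-1\},\quad k_1=\min\{k_0,n-1\},\quad m=\min\Big\{\Big\lfloor\frac{n-1}{k_1}\Big\rfloor,\Big\lfloor\frac b\lambda\Big\rfloor\Big\},\quad\nu=k_1m.$$
Then $r/(8\lambda)\le\nu\le n-1$ and $k_0b\ge D/4$. Fix $s$ with $256\lambda\le s^2\le b/2$, and put
$$\rho=\frac s{\sqrt b},\qquad h=\frac{8\delta}{\rho b},\qquad\gamma=\min\Big\{\frac12,\sqrt{\frac{\nu k_0b}{128\,\tau\delta^2s^2}}\Big\},$$
$$L=\min\Big\{\tau,\Big\lceil\frac\nu{\gamma\delta^2}\Big\rceil\Big\},\qquad J=\lfloor\tau/L\rfloor.$$
There will be $J$ stages of length $L$, and $\gamma$ is the probability of a plant. These choices give $JL\ge\tau/2$, $\gamma L\le2\nu/\delta^2$ and $J\le2kd^4$.

Draw $\xi_1,\dots,\xi_{k_0}$ independently from $N(0,I_b)$ and set $\theta_j=(-1,\xi_j/\sqrt2)$ for $j\le k_0$. If $k\ge2$, set $\theta_k=0$. For $u\in\mathbb R^b$, define the context $x(u)=(2\delta,\sqrt2\,hu)$. When it is placed in group $j\le k_0$, its mean reward is
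$$-2\delta+h\langle u,\xi_j\rangle.$$

Each action set consists of some contexts copied into $k_1$ of the first $k_0$ groups, together with a *safe* action of mean zero. The safe action is $0$ if $k=1$, and otherwise is the first context placed in group $k$. If $n=k$, then $k_1=k-1$ and $m=1$, which gives (iii).

The *filler* set uses the single context $e_1=(1,0,\dots,0)$. Its gap is $1$, and its rewards do not depend on $\xi$. Select $\tau$ of the $T$ rounds uniformly at random. The first $JL$ of them form the stages, and all other rounds use the filler set. We regard this selection and the filler noise as part of the policy's random seed.

**Step 2: the stages.** We first describe an idealized process that ignores the norm and gap constraints. Each stage has a label $I$ and vectors $u_1,\dots,u_m\in\mathbb R^b$.

At the start of a stage, let $\mathcal H$ contain the seed and all earlier labels, vectors, actions and rewards. We maintain the following invariant: given $\mathcal H$, the $\xi_j$ are independent with laws $N(\bar\xi_j,\Gamma_j)$, where $0\prec\Gamma_j\preceq I_b$.

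Call group $j$ *fresh* if $\operatorname{tr}\Gamma_j\ge b/2$. Call the stage *active* if at least $k_0/2$ groups are fresh. Choose a set $G$ of $k_1$ groups containing as many fresh ones as possible, and let
$$\mathcal C=\{(j,i):j\in G\text{ is fresh},\ i\in[m]\}.$$
In an active stage $|\mathcal C|\ge\nu/2$. The label is then $0$ with probability $1-\gamma$, and otherwise is uniform on $\mathcal C$. In an inactive stage the label is $0$.

The vectors $u_i$ are new independent standard normal vectors, with one exception. If $I=(j,i)$, then
$$u_i=\rho\,\Gamma_j^{-1/2}(\xi_j-\bar\xi_j)+\sqrt{1-\rho^2}\,g$$
for a new standard normal vector $g$. In each of its $L$ rounds, the stage offers the safe action and the actions $(j,i)\in G\times[m]$, where $(j,i)$ denotes $x(u_i)$ placed in group $j$.

In the exceptional case, $u_i$ and $\Gamma_j^{-1/2}(\xi_j-\bar\xi_j)$ are standard normal vectors with cross-covariance $\rho I_b$. So the conditional law of $(I,u,\xi)$ given $\mathcal H$ has a second description. Draw $I$, and independently draw standard normal vectors $u_i,v_j,z_j$. Put
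$$\xi_j^0=\bar\xi_j+\Gamma_j^{1/2}\big(\rho v_j+\sqrt{1-\rho^2}\,z_j\big),\qquad
\xi_j=\begin{cases}\xi_j^0+\rho\,\Gamma_j^{1/2}(u_i-v_j)&\text{if }I=(j,i)\text{ for some }i,\\ \xi_j^0&\text{otherwise.}\end{cases}\tag{5.2}$$

By (5.2), conditioning on $(I,u)$ keeps the groups independent and Gaussian. It multiplies the covariance of the planted group by $1-\rho^2$ and leaves the others unchanged. Each play of $(j,i)$ is then a linear Gaussian observation, which adds $h^2u_iu_i^\top$ to $\Gamma_j^{-1}$. This preserves the invariant. It also shows that $\bar\xi_j$ and $\Gamma_j$ can be computed without knowing the policy.

**Step 3: the cost of one stage.** In the description (5.2), call the stage *regular* if, for all $i,i'\in[m]$ and $j\in[k_0]$,
$$\|u_i\|_2^2\le2b,\qquad|\langle u_i,\xi_j^0\rangle|\le\sqrt{b\lambda},$$
$$\Big|\langle u_{i'},\Gamma_j^{1/2}(u_i-v_j)\rangle-\mathbb I(i=i')\operatorname{tr}\Gamma_j^{1/2}\Big|\le\sqrt{b\lambda}.$$
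This event does not involve the label.

Unconditionally, $\xi_j^0$ is standard normal and independent of $u$. Each expression above is therefore a quadratic form in at most $3b$ standard normal variables, with operator norm at most $2$. For the last one we condition on $\mathcal H$. By the Hanson–Wright inequality (Rudelson and Vershynin 2013), such a form differs from its mean by more than $\sqrt{b\lambda}$ with probability at most $2e^{-c\lambda}$, since $\lambda\le b$. Hence a stage is irregular with probability at most
$$\omega:=6kd^2e^{-c\lambda}.$$
The probability that some $\|\xi_j\|_2^2$ exceeds $2b$ is also at most $\omega$.

Consider a regular stage. Under label $0$, every non-safe mean is within $h\sqrt{b\lambda}=8\delta\sqrt\lambda/s\le\delta/2$ of $-2\delta$. Label $(j,i)$ affects only group $j$, where it shifts the mean of action $(j,i')$ by
$$\mathbb I(i=i')\,\frac{8\delta}b\operatorname{tr}\Gamma_j^{1/2}+\text{error},\qquad|\text{error}|\le8\delta\sqrt{\lambda/b}\le\delta/2.\tag{5.3}$$
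A fresh group has $b/2\le\operatorname{tr}\Gamma_j\le\operatorname{tr}\Gamma_j^{1/2}\le b$. Thus, under every label,
$$\mu(a)\in[\delta,7\delta]\ \text{ if $a$ is planted},\qquad\mu(a)\in[-3\delta,-\delta]\ \text{ if $a$ is neither planted nor safe}.\tag{5.4}$$
Also, for any fixed action, the squares of the shifts (5.3) summed over all labels total at most
$$(8.5\,\delta)^2+64\delta^2m\lambda/b\le140\,\delta^2.$$

The following testing lemma is proved in Appendix A.2.

**Lemma 5.1.** *A fixed action set containing a safe action of mean zero is offered for $L$ rounds, with standard normal noise. Let $\mathcal C$ be a set of at least $\nu/2$ non-safe actions. With probability $1-\gamma\ge1/2$, the means are $\mu^0$ and the safe action is uniquely optimal. Otherwise they are $\mu^\kappa$ for a uniform $\kappa\in\mathcal C$, and $\kappa$ is uniquely optimal. Suppose that $\gamma L\le2\nu/\delta^2$ and*
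$$\sum_{\kappa\in\mathcal C}\big(\mu^\kappa(a)-\mu^0(a)\big)^2\le140\,\delta^2\qquad\text{for every action }a.$$
*Then every policy makes at least $\gamma L/4480$ mistakes in expectation.*

Conditionally on $(\mathcal H,u,v,z)$, the lemma applies to every stage that is active and regular.

**Step 4: the stages remain active.** Let $\mathcal V$ be the event that all $\|\xi_j\|_2^2\le2b$, and that every stage satisfies (5.4) and $\max_i\|u_i\|_2^2\le2b$. By Step 3, $\mathbb P(\mathcal V^c)\le(J+1)\omega$. Step 5 will ensure $(J+1)\omega\le1/4$.

Let $M$ be the number of mistakes during the stages, and let $P$ be the number of plants. We bound the total loss of trace. For $\Gamma\preceq I_b$, adding $yy^\top$ to $\Gamma^{-1}$ lowers $\operatorname{tr}\Gamma$ by
$$\frac{y^\top\Gamma^2y}{1+y^\top\Gamma y}\le\min\{1,\|y\|_2^2\}.$$
On $\mathcal V$ there are three sources of loss.

- Conditioning on a plant costs at most $\rho^2b=s^2$.
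- All plays of one planted action form a single rank-one update, which costs at most $1$.
- Every other non-safe play in a stage is a mistake, and costs at most $2bh^2=128\delta^2/s^2$.

Therefore, at all times,
$$\sum_{j\le k_0}(b-\operatorname{tr}\Gamma_j)\le2s^2P+\frac{128\delta^2}{s^2}M.$$
Put $P_0=k_0b/(16s^2)$ and $M_0=k_0bs^2/(1024\delta^2)$. If $\mathcal V$ holds, $P\le P_0$ and $M\le M_0$, then the right side is at most $k_0b/4$. In that case at least half of the groups are fresh, so every stage is active.

If $J\ge2$, then $L\ge\nu/(\gamma\delta^2)$, and so
$$\mathbb EP\le\gamma J\le\gamma^2\tau\delta^2/\nu\le P_0/8.$$
Suppose also that $\mathbb EM\le M_0/8$. By Markov's inequality, all stages are then active with probability at least $1/2$. If $J=1$, the only stage is always active. In both cases each stage is active and regular with probability at least $1/4$, and Step 3 gives $\mathbb EM\ge cJ\gamma L\ge c\gamma\tau/2$.

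Whether or not $\mathbb EM\le M_0/8$, we conclude that
$$\mathbb EM\ge c_2B,\qquad B:=\min\{\gamma\tau,\ Ds^2/\delta^2\},\tag{5.5}$$
where $c_2>0$ is an absolute constant that does not depend on $C_1$.

**Step 5: passing to a legal instance.** From (5.1) and $1\le s^2\le b$ we have $B/\tau\ge c/d^3$. Since $J\le2kd^4$, a large absolute constant $C_1$ ensures
$$(J+1)\omega\le\min\{1/4,\ c_2B/(2\tau)\}.$$
As $M\le\tau$, (5.5) then gives $\mathbb E[M\mathbb I_{\mathcal V}]\ge c_2B/2$.

For each $\xi$ with $\max_j\|\xi_j\|_2^2\le2b$, define an instance as follows. It runs the process above until a stage would violate the conditions of $\mathcal V$. It shows only filler sets from that stage onward.

This instance is legal. We have $\|\theta_j\|_2^2\le d$, all means lie in $[-1,1]$, and every context shown in a stage has
$$\|x(u)\|_2^2\le4\delta^2+256\delta^2/s^2\le5\delta^2\le1.$$
It satisfies (i), and it agrees with the idealized process on $\mathcal V$. Averaging over $\xi$, some such instance forces at least
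$$\frac{c_2B}2\ \ge\ c\min\Big\{\tau,\ \frac{\sqrt{\nu D\tau}}{\delta s},\ \frac{Ds^2}{\delta^2}\Big\}\tag{5.6}$$
expected mistakes.

**Step 6: choosing the radius.** Write $\Phi=\Phi(\delta,\tau)$, $\Psi=\Psi(\delta,\tau)$ and $s_*^2=\delta^2\Phi/D$. Take
$$s^2=\max\big\{256\lambda,\ \min\{s_*^2,b/2\}\big\}.$$
The first term in (5.6) is at least $\Psi$, and the third is at least $\Psi/4$.

If $s\le s_*$, the second term is at least $\sqrt{\nu/r}\,\Phi$ by (3.1). If $s>s_*$, then $s^2=256\lambda$. Since $(\sqrt{rD\tau}/\delta)^4=r\tau\Phi^3\ge\Psi^4$, the second term is then at least $\sqrt{\nu/r}\,\Psi/(16\sqrt\lambda)$. Using $\nu/r\ge1/(8\lambda)$, we obtain $c\Psi/\lambda$ in both cases. This proves (ii).

For the last assertion, take $\tau=\lceil kd^4/\delta^2\rceil$ and $s^2=b/2$. All three terms in (5.6) are then at least $kd^2/(4\delta^2)$. ∎

**Remark 5.1 (Unit-norm parameters).** The stages use actions of norm at most $\sqrt5\,\delta$. If $\delta\le(5kd)^{-1/2}$, we can multiply $\theta$ by $\sqrt5\,\delta$, divide these actions by the same factor, and use $\{0\}$ as the filler set. For such $\delta$, the mistake bounds also hold under the normalization $\|\theta\|_2\le1$.

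## 6. Sharp Bounds for Important Subproblems

Let $\bar r=\min\{n,kd,d^2\}$. In terms of $y=\tau\delta^2/D$, Definition 3.1 reads
$$\Psi(\delta,\tau)=\frac D{\delta^2}\min\{y,\ (\bar ry)^{1/3},\ d\}.\tag{6.1}$$
We may replace $r$ by $\bar r$ here because $(d^2y)^{1/3}\ge\min\{y,d\}$. The middle term is the smallest when $\sqrt{\bar r}\le y\le d^3/\bar r$. Below, $\widetilde\Theta$ hides powers of $\Lambda$.

### 6.1. No gap and deterministic gap

**Corollary 6.1.** *Without a gap assumption, the minimax regret is*
$$\widetilde\Theta\big(\min\{T,\ \bar r^{1/4}\sqrt{kdT}\}\big).$$
*If $\Delta_t\ge\delta$ in every round, where $\delta\le1/8$, it is*
$$\widetilde\Theta\Big(\min\Big\{T,\ \bar r^{1/4}\sqrt{kdT},\ \Big(\frac{\bar rk^2d^2T}\delta\Big)^{1/3},\ \frac{kd^2}\delta\Big\}\Big).$$
*Both statements hold for the $k$-armed contextual bandit, with $\bar r=\min\{k,d^2\}$.*

*Proof.* Apply Theorem 3.1 with $q\equiv1$ and with $q_z=\mathbb I(z\ge\delta)$. The quantity $z\Psi(z,T)$ is the minimum of the increasing function $zT$ and the decreasing function $\min\{(\bar rD^2T/z)^{1/3},Dd/z\}$. Their common value where they cross is $\bar r^{1/4}\sqrt{DT}$. Maximize over $(0,1/8]$ and over $[\delta,1/8]$, respectively. ∎

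For the $k$-armed problem, the rate $d\sqrt{kT}$ of Hamidi and Bayati (2020) is thus optimal when $k\ge d^2$. For fewer arms it exceeds the optimum by a factor of $(d^2/k)^{1/4}$. With two arms, the $T^{1/3}$ phase covers all horizons from $d/\delta^2$ to $d^4/\delta^2$.

### 6.2. Margin conditions

**Corollary 6.2.** *Let $\alpha>0$ and $q_z=z^\alpha$ for $z<1/8$. If $T>8^{2+\alpha}kd^4$, the minimax regret is $\widetilde\Theta(\mathsf R(q))$, where*
$$\mathsf R(q)=\begin{cases}\big((kd\sqrt{\bar r})^{1+\alpha}\,T\big)^{1/(2+\alpha)}&\text{if }\alpha\le1,\\[2pt] \big(k^{1+\alpha}d^{2\alpha}\,\bar r\,T\big)^{1/(2+\alpha)}&\text{if }\alpha\ge1.\end{cases}$$

*Proof.* For $z<1/8$, put $y=Tz^{2+\alpha}/D$. By (6.1),
$$z\Psi(z,Tq_z)=(D^{1+\alpha}T)^{1/(2+\alpha)}\,y^{-1/(2+\alpha)}\min\{y,(\bar ry)^{1/3},d\}.$$
This is maximized at $y=\sqrt{\bar r}$ if $\alpha\le1$, and at $y=d^3/\bar r$ if $\alpha\ge1$. The condition on $T$ places both points in the range $z<1/8$. At the second point the value is $Dd/z>8Dd$, which exceeds the contribution of $z=1/8$. ∎

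The exponent $\alpha=1$ of Goldenshluger and Zeevi (2013) is therefore critical. At that exponent, all gap scales in the cube-root phase contribute equally to the regret.

### 6.3. The optimal uncertainty structure

Let $R_t=\max_{a\in\mathcal A_t}\mu(a)-\mu(A_t)$. In the framework of Hamidi and Bayati (2020), an uncertainty structure $(\mathsf V_t)$ has complexity $\mathsf K\ge\mathbb E\sum_t\mathsf V_t(A_t)$. A policy has gain rate $\mathsf G_\delta>0$, with deviation constant $\mathsf D_\delta\ge0$, if
$$\mathbb E\big[R_t^2\,\mathbb I(R_t\ge\delta)\big]\le\frac{\mathbb E\,\mathsf V_t(A_t)}{\mathsf G_\delta}+\frac{\mathsf D_\delta}{2t^2}\qquad\text{for all }t.\tag{6.2}$$
Their regret bound is $(\mathsf K/\mathsf G_\delta+\mathsf D_\delta)/\delta+T\delta q_\delta$. Using squared confidence widths gives $\mathsf K/\mathsf G_\delta+\mathsf D_\delta=\widetilde O(kd^2)$.

**Corollary 6.3.** *Let $d\ge C_0\log(2k)$, $\delta\le1/8$ and $T\ge kd^4/\delta^2$. For every $n\ge2$ and every policy, there is an instance on which every uncertainty structure satisfying (6.2) has*
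$$\mathsf K/\mathsf G_\delta+\mathsf D_\delta\ge c\,kd^2.$$

*Proof.* Sum (6.2) over $t$ on the instance given by the last assertion of Proposition 5.1, with $\tau=T$. The right side is at most $\mathsf K/\mathsf G_\delta+\mathsf D_\delta$. The left side is at least $\delta^2$ times the expected number of mistakes, which is at least $c\,kd^2$. ∎

**Remark 6.1.** At these horizons, no choice of uncertainty structure or policy improves (1.1) within that framework by more than logarithmic factors. The framework bounds the squared regret summed over all gap scales above $\delta$, and the coarsest scales force this sum up to $kd^2$. The audited sieve does better because it uses a different radius at each scale.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Auer P (2002) Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research* 3.

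Bastani H, Bayati M (2020) Online decision making with high-dimensional covariates. *Operations Research* 68.

Ben-David S, Pál D, Shalev-Shwartz S (2009) Agnostic online learning. *COLT*.

Chu W, Li L, Reyzin L, Schapire R (2011) Contextual bandits with linear payoff functions. *AISTATS*.

Dani V, Hayes T, Kakade S (2008) Stochastic linear optimization under bandit feedback. *COLT*.

Foster D, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Foster D, Rakhlin A, Simchi-Levi D, Xu Y (2021) Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*.

Goldenshluger A, Zeevi A (2013) A linear response bandit problem. *Stochastic Systems* 3.

Hamidi N, Bayati M (2020) A general theory of the stochastic linear bandit and its applications. arXiv:2002.05152.

Jin T (2026) Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

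Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright M (2025) Near-optimal inference in adaptive linear regression. *Annals of Statistics*.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Oh M, Lee H (2026) Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Song Y, Zhou M (2022) Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735.

Vovk V, Takemura A, Shafer G (2005) Defensive forecasting. *AISTATS*.

## Appendix A. Additional Proofs

### A.1. Proof of Lemma 4.1

**The forecaster.** The state is a countable family of *particles*. Each has a location $\phi\in\mathbb R^D$ and a positive weight $W_\phi$. Initially there is one particle, at $\widehat\theta_{t_0-1}$, with weight $1$. Put $\eta=\varepsilon/(1200r)$. A call on $S$ in round $t$ has three parts.

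*Branching.* A *correction* is a vector
$$\pm\,\varepsilon\,V_{t-1}^{-1}a/w_t(a)^2,\qquad a\in S\setminus\{0\}.$$
Replace each particle by one child for every finite sequence of corrections, including the empty sequence. A child with $j$ corrections is displaced by their sum. Its weight is the parent's weight times $(1-\frac1{2T})(4nT)^{-j}$.

*Forecasting.* For a particle at $\phi$ and a vector $f\in[-1,1]^S$, define
$$\psi_a=\operatorname{sign}(f_a-\langle\phi,a\rangle)\,\big(|f_a-\langle\phi,a\rangle|-2\varepsilon\big)_+,\qquad g^\phi(f)=\frac\psi{\max\{\varepsilon,\|\psi\|_1\}}.$$
Each $g^\phi$ is continuous with $\|g^\phi\|_1\le1$, and the total weight is finite. So $H(f)=\sum_\phi W_\phi g^\phi(f)$ is continuous.

By Brouwer's theorem, the map sending $f$ to the Euclidean projection of $f-H(f)$ onto $[-1,1]^S$ has a fixed point. Output the lexicographically smallest one. It satisfies
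$$\langle H(f),f-f'\rangle\le0\qquad\text{for all }f'\in[-1,1]^S.\tag{A.1}$$

*Reweighting.* If the call is audited, set $\widehat Y_a=(a^\top Q_S^+A_t)Y_t$ for $a\in S$. Writing $g=g^\phi(f)$, multiply each weight by
$$\exp\big(\eta\langle g,f-\widehat Y\rangle-600\,\eta^2r\|g\|_1^2\big).\tag{A.2}$$

Finally, at the end of every round, whether or not there was a call, move each particle by the least-squares update
$$\phi\leftarrow\phi+V_t^{-1}A_t\big(Y_t-\langle\phi,A_t\rangle\big).\tag{A.3}$$

We show that the total weight does not grow in expectation, while one line of descent gains weight from inaccurate forecasts and loses little through branching.

**The total weight is a supermartingale.** There are at most $(2n)^j$ sequences of $j$ corrections. Branching therefore multiplies the total weight by at most $(1-\frac1{2T})\sum_{j\ge0}(2T)^{-j}=1$.

Now condition on the information just before an audited action is drawn, and write $\mu=(\mu(a))_{a\in S}$. Since $Q_S$ has range $\operatorname{span}(S)$, we have $\mathbb E\widehat Y=\mu$. Fix a particle and set
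$$U=\sum_{a\in S}g_a\,a^\top Q_S^+A_t,\qquad X=\eta\langle g,f-\widehat Y\rangle=\eta\big(\langle g,f\rangle-UY_t\big).$$
By (2.3), $|U|\le r$ and $\mathbb EU^2=\|\sum_ag_aa\|_{Q_S^+}^2\le r\|g\|_1^2$. It follows that
$$|X|\le1+|Y_t|,\qquad X^2\le\eta^2(\|g\|_1^2+U^2)(1+Y_t^2).$$
Using $1+y^2\le e^{|y|}$ and sub-Gaussianity,
$$\mathbb E\big[(1+Y_t^2)e^{1+|Y_t|}\mid A_t\big]\le e^3\,\mathbb E\big[e^{2|\zeta_t|}\mid A_t\big]\le2e^5\le300.$$
The inequality $e^x\le1+x+x^2e^{|x|}/2$ now gives
$$\mathbb Ee^X\le1+\mathbb EX+v,\qquad v:=300\,\eta^2r\|g\|_1^2.$$
Since $|\mathbb EX|\le2\eta\le1/2$, the right side is at most $(1+\mathbb EX)e^{2v}$. The multiplier (A.2) equals $e^{X-2v}$, so its mean is at most $1+\eta\langle g,f-\mu\rangle$.

Sum over particles and apply (A.1) with $f'=\mu$. This shows that the expected total weight does not increase.

**One line of descent needs few corrections.** We track one particle, using knowledge of $\theta$. Its *potential* is $\|\phi-\theta\|_V^2$, where $V$ is the current design matrix.

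At each call, choose its child as follows. While some $a\in S$ has $|\langle\phi-\theta,a\rangle|>\varepsilon$, apply the correction for $a$ whose sign reduces this error. This changes the potential by
$$\frac{-2\varepsilon|\langle\phi-\theta,a\rangle|+\varepsilon^2}{w_t(a)^2}\le-\frac{\varepsilon^2}{w_t(a)^2}\le-s^2.$$
The procedure therefore stops, at a child satisfying
$$|\langle\phi,a\rangle-\mu(a)|\le\varepsilon\qquad\text{for all }a\in S.\tag{A.4}$$

Next consider the update (A.3). Put $e=\langle\phi-\theta,A_t\rangle$ and $\chi=A_t^\top V_t^{-1}A_t\le\min\{1,w_t(A_t)^2\}$. Expanding the square, the potential changes by
$$e^2+2e(\zeta_t-e)+\chi(\zeta_t-e)^2.$$
The conditional mean of this change is at most $-(1-\chi)e^2+\chi\le w_t(A_t)^2$.

The potential starts at $Z$ and is never negative. By (2.1), the total number $N$ of corrections along the tracked line satisfies
$$\mathbb EN\le(Z+2D\Lambda)/s^2.\tag{A.5}$$

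**The tracked line gains from inaccurate forecasts.** Let $g$ belong to the tracked particle. If $g_a\ne0$, then $|f_a-\langle\phi,a\rangle|>2\varepsilon$. By (A.4), this implies $\operatorname{sign}(g_a)(f_a-\mu(a))\ge\varepsilon$. Hence $\langle g,f-\mu\rangle\ge\varepsilon\|g\|_1$.

At an audit, the logarithm of its multiplier (A.2) therefore has mean at least
$$\eta\varepsilon\|g\|_1-600\,\eta^2r\|g\|_1^2\ge\frac{\eta\varepsilon}2\|g\|_1\ge0.$$
If the forecast is not $\varepsilon$-accurate, then (A.4) gives $|f_a-\langle\phi,a\rangle|>3\varepsilon$ for some $a$. In that case $\|g\|_1=1$.

Let $M$ be the number of inaccurate forecasts, and let $W^*$ be the final weight of the tracked line. There are at most $T$ calls, and $-T\log(1-\frac1{2T})\le1$. Each forecast and each tracked child is determined before the audit coin is tossed. Therefore
$$\mathbb E\log W^*\ge\frac{p\eta\varepsilon}2\,\mathbb EM-1-\log(4nT)\,\mathbb EN.$$
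On the other hand, $W^*$ is at most the total weight, so $\mathbb E\log W^*\le\log\mathbb EW^*\le0$. Combining these two inequalities with (A.5) proves the lemma. ∎

### A.2. Proof of Lemma 5.1

Let $\mathbb P_0$ and $\mathbb P_\kappa$ be the laws of the interaction under $\mu^0$ and $\mu^\kappa$. Let $N_a$ count the plays of action $a$, and let $\bar N$ be the expected number of non-safe plays under $\mathbb P_0$.

Suppose first that $\bar N>\min\{\nu/(1120\delta^2),L/4\}$. Then the case $\mu^0$ alone contributes $(1-\gamma)\bar N\ge\gamma L/4480$ expected mistakes.

Otherwise, the chain rule for relative entropy (Lattimore and Szepesvári 2020, Lemma 15.1) gives
$$\frac1{|\mathcal C|}\sum_\kappa\operatorname{KL}(\mathbb P_0\|\mathbb P_\kappa)=\frac1{2|\mathcal C|}\sum_a\mathbb E_0[N_a]\sum_\kappa\big(\mu^\kappa(a)-\mu^0(a)\big)^2\le\frac{140\delta^2\bar N}\nu\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_0$ and $\mathbb P_\kappa$ is at most $1/4$. Since $0\le N_\kappa\le L$,
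$$\frac1{|\mathcal C|}\sum_\kappa\mathbb E_\kappa N_\kappa\le\bar N+\frac L4\le\frac L2.$$
Under $\mu^\kappa$, every play other than $\kappa$ is a mistake. The expected number of mistakes is therefore at least $\gamma L/2$. ∎

### A.3. Proof of Proposition 5.1 when $d<C_0\log(2k)$

In this case
$$\Psi(\delta,\tau)\le C_0^2\log^2(2k)\min\{\tau,k/\delta^2\},$$
so it suffices to force $c\min\{\tau,k/\delta^2\}$ mistakes.

Keep $k_0$, $k_1$, the safe action, the filler set and the random choice of rounds from Step 1. Set
$$L=\min\{\tau,\lceil k_1/\delta^2\rceil\},\qquad J=\min\{\lfloor k_0/k_1\rfloor,\lfloor\tau/L\rfloor\}.$$
Assign disjoint sets of $k_1$ groups to the $J$ stages. Start with $\theta_j=(-1,-1,0,\dots,0)$ for all $j\le k_0$. Independently for each stage, with probability $1/2$, change the second coordinate to $+1$ in one uniformly chosen group of that stage.

Each stage offers the context $(0,\delta,0,\dots,0)$ in its groups, together with the safe action, for $L$ rounds. Every resulting instance is legal and satisfies (i) and (iii). Neither the filler rounds nor earlier stages reveal anything about the current stage.

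Lemma 5.1 thus applies to each stage with $\nu=k_1$ and $\gamma=1/2$. On average over $\theta$, the policy makes at least $cJL\ge c'\min\{\tau,k/\delta^2\}$ mistakes, for an absolute constant $c'>0$. The same bound therefore holds for some fixed $\theta$. ∎
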